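# Learning on the fly keeps only the firing order in large spin networks with short delays and weak damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A material that learns through a physical process may be unable to stop. Once released, it is retrained by its own motion, and a behavior lasts only if it teaches the couplings that produce it. We determine these behaviors in the time-delayed Hopfield model of Mandal *et al.*, previously solved for two spins. We assume a short delay, weak on-site damping and a nearly antisymmetric rule, but no separation of time scales between spins and couplings. In this limit the non-reciprocal dynamics descends an explicit landscape. For every $N\ge3$, we prove that the model has $2^{N-1}(N-1)!$ stable limit cycles, one for each firing order of the spins, and that each can be taught by demonstration. For all sufficiently large $N$, we prove that these cycles attract all but a vanishing volume of any bounded set of rescaled initial conditions, provided the reciprocal part of the couplings starts small. The system then forgets amplitude, frequency and waveform, and keeps about $N\log_2N$ bits of order. The main step is a uniqueness theorem for a non-convex problem of weighted points on a circle.

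---

An organism goes on learning while it acts, so each performance of a skill is also a lesson. The same holds for a material whose interactions adapt by a physical process [1]. Mandal *et al.* [2] showed that such a material can acquire a motion when its learning rule contains a delay. They also noted that the rule may keep running after the trainer lets go, and called this learning on the fly. They pictured it as descent on a schematic learning landscape, and computed its fixed points and limit cycles for two spins.

Here we ask what a system of many spins can remember if it never stops learning. In the regime specified below, it remembers the order in which the spins move.

Frozen asymmetric couplings have long been used to store sequences [3]. When couplings evolve under a symmetric rule, a Lyapunov function can bring the network to rest [4]. In random networks with ongoing Hebbian plasticity [5], imprinted oscillations were found to fade [6,7], and to persist if plasticity is halted in time [7]. Antisymmetric rules can protect memories from synaptic turnover [8,9]. The closest phenomenon occurs in adaptive networks of phase oscillators, whose splay states encode firing sequences [10,11] and have been analyzed for local stability [12]. In those networks each unit oscillates by assumption. Here the motion itself is learned, and our description of the attractors is global.

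*Model and regime.*—The model of Ref. [2] is

$$\frac{ds_i}{dt}=\sum_{j\ne i}J_{ij}s_j-ks_i^3,\tag{1}$$

$$\frac{dJ_{ij}}{dt}=\alpha\big[s_i(t)s_j(t-\tau)-\sigma s_j(t)s_i(t-\tau)\big]-\kappa J_{ij}^3,\tag{2}$$

with $i,j=1,\dots,N$ and $\alpha,\kappa,k,\tau>0$. It has three dimensionless parameters,

$$\varepsilon=\frac\tau\kappa,\qquad \mu=\frac{k}{\alpha\tau},\qquad \Lambda=\frac{\alpha\kappa(1-\sigma)}{k}.\tag{3}$$

We fix $N$ and $\Lambda>0$, and then take $\varepsilon$ and $\mu$ small, with no relation between them. Since $1-\sigma=\Lambda\mu\varepsilon$, the rule is nearly antisymmetric, as it is in the two-spin limit cycles of Ref. [2].

We measure time in units of $\kappa$ and write

$$x=(\alpha\kappa\tau)^{1/2}s,\qquad \kappa J=A+\mu S,$$

where $A$ is antisymmetric and $S$ is symmetric with zero diagonal. Training from $J=0$ by a smooth motion $x(t)$ of fixed duration produces bounded $A$ and $S$.

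*Memories are firing orders.*—A *firing order* is a list of phases $\phi_i\in(\pi/N)\mathbb Z$ modulo $2\pi$, pairwise distinct modulo $\pi$, and taken up to a common shift. It records the cyclic order in which the spins cross zero and the direction of each crossing. There are $2^NN!/(2N)=2^{N-1}(N-1)!$ firing orders.

To each of them and each $\Omega>0$ we associate the *wave*

$$x_i=R\cos(\Omega t-\phi_i),\qquad A_{ij}=\frac\Omega H\,\big[\sin(\phi_i-\phi_j)\big]^{1/3},\qquad R^2=\frac{\Omega^2}{H^3},\tag{4}$$

where cube roots are real and $H=\sum_{l=1}^{N-1}\sin^{4/3}(\pi l/N)$. We also define

$$G(\Omega)=\sum_{l=1}^{N-1}\left[\frac{2\cos^2(\pi l/N)}{\gamma_l\Omega^2}+\frac{\gamma_l}{\gamma_l^2\Omega^2+4}\right],\qquad \gamma_l=\frac{3\sin^{2/3}(\pi l/N)}{H^2}.\tag{5}$$

For $N\ge3$ we have $G'<0$, and $G$ decreases from $\infty$ to $0$.

**Theorem.** *Fix $\Lambda>0$ and $N\ge3$.*

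*(i) Retention. For small enough $\varepsilon,\mu>0$, every firing order labels an orbitally exponentially stable limit cycle of Eqs. (1)–(2). As $\varepsilon,\mu\to0$, this cycle tends to the wave (4) whose frequency solves $\Lambda G(\Omega)=3$.*

*(ii) Training. Fix a firing order $\phi$ and any $R_0,\Omega_0,t_0>0$. Start from $J=0$. Impose $x_i=R_0\cos(\Omega_0t-\phi_i)$, or any motion sufficiently close to it in $C^1$, until time $t_0$, and then let go. For small enough $\varepsilon,\mu$, the solution converges to the cycle labelled by $\phi$.*

*(iii) Completeness. There is an absolute constant $N_0$ with the following property. For $N\ge N_0$, there is an open set $\mathcal O$ of pairs $(x,A)$ whose complement has Lebesgue measure zero. Given a compact $\mathcal K\subset\mathcal O$ and $L>0$, let $\varepsilon,\mu$ be small enough. Then every solution with $(x,A)(0)\in\mathcal K$, with $|S_{ij}(0)|\le L$, and with an $L$-Lipschitz history of $x$ converges to one of the cycles in (i).*

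The system holds one firing order at a time, which amounts to $N\log_2N-O(N)$ bits. In contrast, the model has at most $3^N$ fixed points (Methods). It can therefore retain an unbounded amount of information per spin in motion, but only a bounded amount at rest.

For $N=2$, the equation $\Lambda G=3$ reads $\Lambda=9\Omega^2+4$ and requires $\Lambda>4$. This is the short-delay form of the threshold $\alpha(3\kappa/2-\tau)>6k/(1-\sigma)$ found in Ref. [2]. For $N\ge3$ there is no threshold in $\Lambda$.

*The learning landscape.*—At $\varepsilon=\mu=0$, the variables $(x,A)$ obey

$$\dot x=Ax,\qquad \dot A_{ij}=\dot x_ix_j-x_i\dot x_j-A_{ij}^3.\tag{6}$$

The delay has become a time derivative, as is familiar for spike-timing rules [13]. The quantity $E=|x|^2$ is conserved, and we always take $E>0$. Set

$$U(x,A)=\frac14\sum_{i<j}A_{ij}^4-\frac12|Ax|^2.\tag{7}$$

The second equation in (6) says that $\dot A_{ij}=-\partial U/\partial A_{ij}$. The first leaves $|Ax|$ unchanged at fixed $A$. Hence

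$$\dot U=-\sum_{i<j}\dot A_{ij}^2.\tag{8}$$

Thus $U$ is a learning landscape of the kind envisaged in Ref. [2]. It rewards speed and penalizes strong couplings.

**Proposition 1.** *For every $N\ge2$, each solution of (6) converges to a rest point with $A=0$, or to a uniform circular motion of $x$ with constant $A$. For almost every initial condition at each $E$, the limit is a circular motion with $A_{ij}\ne0$ for all $i\ne j$.*

Rewiring the network does not prevent this loss of waveform. If (6) is restricted to the bonds of any graph, then on every limiting orbit each spin is sinusoidal or at rest (Methods).

*Weighted points on a circle.*—A circular motion has the form $x_i=r_i\cos(\Omega t-\phi_i)$. Regard spin $i$ as a mass $m_i=r_i^{4/3}$ at the point $\phi_i$ of the circle $\mathbb T=\mathbb R/\pi\mathbb Z$. We show in Methods that circular motions without vanishing couplings correspond to critical points of

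$$f=\sum_{i<j}m_im_j\,g(\phi_i-\phi_j),\qquad g(\phi)=|\sin\phi|^{4/3},\tag{9}$$

at fixed $\sum_im_i^{3/2}$, with positive masses at distinct points. We call such critical points *proper*. A configuration is *regular* if its masses are equal and its points are equally spaced. Regular configurations give the waves (4).

**Proposition 2.** *(a) For every $N\ge3$, regular configurations are nondegenerate local maxima of $f$, modulo rotation. (b) For $N\ge N_0$, every proper critical point is regular.*

For equal masses, global optimality of equal spacing follows from Ref. [14]. We must also exclude local optima, since each would be another memory. The kernel $g$ is convex near contact and concave farther away, so a direct concavity argument is unavailable. We prove instead that the equilibrium conditions force every proper critical point to be a local maximum. A related count of critical points, for a logarithmic function of $2\times2$ minors, was obtained algebraically by Friedman [15].

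At small positive $\mu$, the reciprocal couplings $S$ slowly feed $E$ while the on-site damping drains it. Their balance is $\Lambda G(\Omega)=3$, which fixes the amplitude and the frequency.

*Conclusions.*—In the regime studied, continued learning corrects errors. It turns almost any motion of a large network into one of a finite list of waves, and each wave maintains its own couplings indefinitely. A demonstration serves to choose among them.

Three restrictions remain. Our proof gives no value for $N_0$, so completeness for small networks is open. The required smallness of $\varepsilon$ and $\mu$ depends on $N$ and on the initial data considered. Finally, at positive $\varepsilon$ and $\mu$ we do not exclude other attractors whose basins lie outside the sets covered by (iii).

## Materials and Methods

### Rescaled equations

Let $v(t)=[x(t)-x(t-\varepsilon)]/\varepsilon$. Equations (1)–(2) are exactly

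$$\begin{aligned}
\dot x_i&=(Ax)_i+\mu\big[(Sx)_i-x_i^3\big],\\
\dot A_{ij}&=(1-\tfrac12\Lambda\mu\varepsilon)(v_ix_j-x_iv_j)-A_{ij}^3-3\mu^2A_{ij}S_{ij}^2,\\
\dot S_{ij}&=\Lambda x_ix_j-\tfrac12\Lambda\varepsilon(v_ix_j+x_iv_j)-3A_{ij}^2S_{ij}-\mu^2S_{ij}^3 .
\end{aligned}\tag{10}$$

At $\varepsilon=\mu=0$, with $v=\dot x$, they reduce to (6) together with $\dot S_{ij}=\Lambda x_ix_j-3A_{ij}^2S_{ij}$.

We write $(y\wedge x)_{ij}=y_ix_j-x_iy_j$ and denote the entrywise cube of $A$ by $A^{\circ3}$. Antisymmetric matrices carry the inner product $\langle A,B\rangle=\sum_{i<j}A_{ij}B_{ij}$, so that $\langle A,y\wedge x\rangle=y\cdot Ax$.

### Convergence on the landscape

In this section we prove Proposition 1, using two standard results.

- **Łojasiewicz inequality [16].** Suppose a real analytic function $V$ equals $V_\infty$ on a compact set of critical points. Near that set, $|V-V_\infty|^\theta\le C|\nabla V|$ for some $\theta\in(0,1)$.
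- **Center-stable manifold theorem [17].** Suppose a fixed point of a smooth local diffeomorphism has a multiplier of modulus greater than one. Then the points whose forward iterates all remain in a small neighborhood lie on a $C^1$ disc of positive codimension.

The modification of $U$ below follows an idea of Ref. [18], and the exclusion of saddles follows Ref. [19].

#### A strict Lyapunov function

Work on the sphere $|x|^2=E$. The gradient of $U$ is $(z,-P)$, where

$$z=A^2x+E^{-1}|Ax|^2x,\qquad P=(Ax)\wedge x-A^{\circ3}=\dot A .$$

On any compact set, differentiation along (6) gives

$$\dot P=z\wedge x+O(\|P\|),\qquad \dot z=Az+O(\|P\|).$$

Since $z\perp x$, it follows that

$$\frac{d}{dt}\langle P,z\wedge x\rangle=E|z|^2+O\big(\|P\|\,|z|+\|P\|^2\big).$$

Put $V=U-\eta\langle P,z\wedge x\rangle$. By (8), for every small enough $\eta>0$ there is $c>0$ such that, on the compact set,

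$$\dot V\le-c|\nabla U|^2,\qquad |\nabla V|\le C|\nabla U|,\qquad |V-U|\le C\eta|\nabla U|^2.\tag{11}$$

#### Convergence to a single orbit

Solutions are bounded because $U\to\infty$ as $\|A\|\to\infty$. By (11), their limit points are critical for $U$ and $V$, and $V$ decreases to a limit $V_\infty$. At late times, as long as $V>V_\infty$, the Łojasiewicz inequality gives

$$-\frac d{dt}(V-V_\infty)^{1-\theta}\ge c'|\nabla U|.$$

If $V$ reaches $V_\infty$, then $\nabla U=0$ thereafter. In either case $\int\|P\|\,dt<\infty$, so $A$ converges to some $A_\infty$.

Suppose $A_\infty\ne0$. Every limit point satisfies $(A_\infty x)\wedge x=A_\infty^{\circ3}$, which confines $x$ to one plane. It also satisfies $z=0$, so $x$ rotates uniformly in that plane. The limit set is a single circle.

Suppose $A_\infty=0$. Then $U$ decreases to zero, so $|Ax|^2\le\frac12\sum_{i<j}A_{ij}^4$ at all times. Consequently

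$$\langle A,P\rangle=|Ax|^2-\sum_{i<j}A_{ij}^4\le-\frac12\sum_{i<j}A_{ij}^4,$$

which implies $\|A\|^3\le C\|P\|$. The identity $E\dot x=Px+A^{\circ3}x$ now shows that $|\dot x|$ is integrable. The limit is a single rest point.

#### Stability of the limiting orbits

Let $\Gamma$ be such a circle or rest point, and let $\mathcal H$ be the Hessian of $U$ along it. The maps $(x,A)\mapsto(e^{tA}x,A)$ preserve $U$ and move points along $\Gamma$. Hence $\mathcal H$ has constant rank and index on $\Gamma$.

If $\Gamma$ is a circle and $\mathcal H$ is positive definite transversally to it, take $\eta$ small. Then $V-V|_\Gamma$ and $|\nabla U|^2$ are both comparable to the squared distance from $\Gamma$. By (11), $\Gamma$ is exponentially stable at fixed $E$.

If $\mathcal H$ has a negative direction $\xi(0)$, let $\xi(t)$ solve the linearized equations and put $q=D^2V(\xi,\xi)$. For small $\eta$ we have $q(0)<0$. Expanding (11) to second order gives $\dot q\le-2c|\mathcal H\xi|^2$. Constant rank gives $|q|\le C|\mathcal H\xi|^2$. Thus $-q$ grows exponentially, and $\Gamma$ is linearly unstable.

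Any vanishing coupling produces a negative direction, because

$$\frac{\partial^2U}{\partial A_{ij}^2}=3A_{ij}^2-x_i^2-x_j^2 .$$

If $A_{ij}=0$, this is negative somewhere on $\Gamma$ unless $x_i\equiv x_j\equiv0$. In that case $A_{il}^3=\dot x_ix_l-x_i\dot x_l=0$ for all $l$, and we use a pair $(i,l)$ with $x_l\ne0$.

Apply the center-stable manifold theorem to a return map, or to the time-one map at a rest point. Each unstable $\Gamma$ then has a neighborhood in which only a null set of points stays forever. Compact sets form a separable space in the Hausdorff metric, so countably many of these neighborhoods suffice for every unstable $\Gamma$ to lie inside one of them.

A solution converging to an unstable $\Gamma$ lies in one of the corresponding null sets at some integer time. Preimages of null sets under the flow are null. This proves Proposition 1. ∎

### Reduction to points on a circle

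Introduce an auxiliary vector $y$ and the function

$$\frac14\sum_{i<j}A_{ij}^4-y\cdot Ax+\frac12|y|^2 .$$

Minimizing it over $y$ gives $U$. Minimizing it over $A$ gives $A^{\circ3}=y\wedge x$ and

$$W(x,y)=\frac12|y|^2-\frac34\sum_{i<j}|(y\wedge x)_{ij}|^{4/3}.$$

When no coupling vanishes, both minimizations are nondegenerate. The critical points of $U$ and $W$ then correspond, with equal index and nullity.

Describe $(x,y)$ by the oriented plane $\Pi$ that it spans, the angle of $x$ in $\Pi$, and the decomposition $y=ax+\Omega x^\perp$ with $\Omega>0$. Here $x^\perp$ is $x$ rotated by a right angle in $\Pi$. For an orthonormal basis $X,Y$ of $\Pi$, let $\Psi(\Pi)=\sum_{i<j}|(X\wedge Y)_{ij}|^{4/3}$. Then

$$W=\frac E2(a^2+\Omega^2)-\frac34(E\Omega)^{4/3}\Psi(\Pi).$$

The only critical point in $(a,\Omega)$ is the nondegenerate minimum $a=0$, $\Omega^2=E\Psi^3$, where $W=-E^2\Psi^3/4$. Our circles therefore correspond to critical planes of $\Psi$. Nondegenerate maxima of $\Psi$ give exponentially stable circles.

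Now allow any positively oriented basis $X,Y$ with $|X|^2+|Y|^2$ fixed, and write $(X_i,Y_i)=r_i(\cos\phi_i,\sin\phi_i)$. The function (9) equals $\Psi(\Pi)\,\|X\wedge Y\|^{4/3}$. Within a given plane, the area $\|X\wedge Y\|$ is critical only when $X$ and $Y$ are orthogonal and of equal length. There it has a nondegenerate maximum modulo rotation.

Critical planes thus correspond to proper critical points of $f$, and nondegenerate maxima correspond to nondegenerate maxima. For a regular configuration, $\Psi^3=2H^3/N$ and $E=NR^2/2$, which yields (4).

### Critical points of the weighted problem

In this section we prove Proposition 2. Let $h(\phi)=\sum_jm_jg(\phi-\phi_j)$ and $h_i=h(\phi_i)$. A proper critical point satisfies

$$h'(\phi_i)=0,\qquad h_i=\lambda\sqrt{m_i}\tag{12}$$

for some $\lambda>0$. By homogeneity we may normalize the masses as we please.

Consider variations $u_i=\delta m_i$ and $p_i=m_i\,\delta\phi_i$. The constraint imposes $\sum h_iu_i=0$, and we remove rotations by imposing $\sum p_i=0$. Let $Q$ be the second variation of $f-\frac23\lambda\sum m_i^{3/2}$. Writing $g_{ij}=g(\phi_i-\phi_j)$, and similarly for derivatives, we obtain from (12)

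$$-Q=\frac12\sum_i\frac{h_iu_i^2}{m_i}-\sum_{i,j}u_iu_jg_{ij}-2\sum_{i,j}p_iu_jg'_{ij}+\sum_{i\ne j}p_ip_jg''_{ij}-\sum_i\frac{p_i^2}{m_i}\sum_{j\ne i}m_jg''_{ij}.\tag{13}$$

The function $g'$ is absolutely continuous on $\mathbb T$. On $(0,\pi)$,

$$\begin{aligned}
g''&=\tfrac49\sin^{-2/3}\phi-\tfrac{16}9\,g,\\
g''''&=\tfrac8{81}\sin^{-8/3}\phi\,\big(5-10\sin^2\phi+32\sin^4\phi\big)>0 .
\end{aligned}\tag{14}$$

So $g''$ is strictly convex there, with minimum $-4/3$ at $\pi/2$.

#### Regular configurations

Take $m_j=1$ and $\phi_j=\pi j/N$. By symmetry, (12) holds with $h_j=H$.

Write $g=c_0-\sum_{n\ne0}c_{|n|}e^{2in\phi}$. The identity $g'\sin\phi=\frac43g\cos\phi$ gives $c_1=\frac25c_0>0$ and $c_{n+1}/c_n=(3n-2)/(3n+5)$ for $n\ge1$. The numbers $e_n=n^2c_n$ therefore satisfy

$$\frac{e_{n+1}}{e_n}=1-\frac{1+n^{-1}+2n^{-2}}{3n+5}.$$

This ratio is increasing and lies in $(0,1)$. Hence $e_n$ is decreasing and convex, and $nc_n$ is decreasing. Also $e_n\to0$, since $g''$ is integrable.

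Set $\hat u_l=\sum_ju_je^{-2il\phi_j}$, and define $\hat p_l$ likewise. The constraints remove $l=0$. The Fourier series of $g''$ converges away from $0$, so we may substitute it in (13). For $1\le l\le N/2$, the mode $l$ contributes

$$\Big(\frac H{2N}+C_l^{(0)}\Big)|\hat u_l|^2+4C_l^{(1)}\operatorname{Re}\big(i\,\overline{\hat p_l}\,\hat u_l\big)+4C_l^{(2)}|\hat p_l|^2,$$

and the remaining modes are complex conjugates of these. The coefficients are

$$\begin{aligned}
C_l^{(0)}&=c_l+c_{N-l}+c_{N+l}+\cdots>c_l,\\
C_l^{(1)}&=lc_l-(N-l)c_{N-l}+(N+l)c_{N+l}-\cdots\in[0,lc_l],\\
C_l^{(2)}&=e_l+\sum_{j\ge1}(e_{jN-l}+e_{jN+l}-2e_{jN})\ge l^2c_l .
\end{aligned}$$

The second bound is the alternating series estimate, and the third is convexity. Since $(C_l^{(1)})^2<C_l^{(0)}C_l^{(2)}$, every mode is positive definite. This proves part (a).

#### Critical points fill the circle

Normalize $\sum m_i=1$, and call the arc between two consecutive points a *gap*. By (12), $h''$ has mean zero on every gap.

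We claim that, as $N\to\infty$, the longest gap tends to zero and $h\to c_0$ uniformly. Both limits are uniform over proper critical points. It suffices to treat a sequence for which $\rho_N=\sum m_i\delta_{\phi_i}$ converges weakly to some $\rho$. Then $h\to g*\rho$ uniformly.

First, $\rho$ is not a point mass. By (14) we have $h''+\frac{16}9h\ge\frac49$, so the mean of $h$ on each gap is at least $1/4$. If $\rho=\delta_0$, then eventually $h<1/4$ on a fixed small arc around $0$. This arc contains no whole gap, so it contains just one point. That point has $m_i\to1$ and $h_i\to0$, while $h_j$ is bounded below at the other points. This contradicts $h_i=\lambda\sqrt{m_i}$.

It follows that $\min g*\rho>0$. The ratios $m_i/m_j=(h_i/h_j)^2$ are then bounded, so $\max m_i\to0$.

Let $\phi\in\operatorname{supp}\rho$. Every arc around $\phi$ eventually contains two points, and hence a whole gap. For any $T>0$, the function $\min(g'',T)*\rho_N$ is at most $h''$, so it is nonpositive somewhere on that gap. It converges uniformly as $N\to\infty$. Letting $N\to\infty$, shrinking the arc, and then letting $T\to\infty$, we find

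$$g''*\rho\le0\quad\text{on }\operatorname{supp}\rho .$$

We extend this inequality by the maximum principle argument of potential theory [20]. On an arc complementary to the support, $g''*\rho$ is strictly convex by (14). It is continuous up to the endpoints by dominated convergence, since moving into the arc increases the distance to the nearby support. It is therefore negative inside the arc.

But $g''*\rho$ has integral zero on $\mathbb T$. So there is no complementary arc, and $g''*\rho=0$ almost everywhere. Thus $\rho$ has full support and $g*\rho=c_0$, which proves the claim.

Since $g\ge\sin^2$, with strict inequality almost everywhere, $c_0>1/2$. For large $N$ we therefore have $h_i\ge1/2$ for all $i$.

#### Every proper critical point is a maximum

Let $a_i\le b_i$ be the lengths of the two gaps adjacent to $\phi_i$. Below, $o(1)$ tends to zero as $N\to\infty$, uniformly in $i$ and in the critical point.

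*The diagonal term.* Let $\nu_i$ be the probability measure that is uniform on each adjacent gap, with weight $b_i/(a_i+b_i)$ on the shorter one. Its barycenter is $\phi_i$, and $\int h''d\nu_i=0$. For $j\ne i$, the function $g''(\cdot-\phi_j)$ is convex on the union of the two gaps. Jensen's inequality gives

$$-\frac1{m_i}\sum_{j\ne i}m_jg''_{ij}\ge\int g''(\phi-\phi_i)\,d\nu_i=\frac{b_i\,g'(a_i)/a_i+a_i\,g'(b_i)/b_i}{a_i+b_i}.$$

We have $g'(a)\sim\frac43a^{1/3}$ as $a\to0$. For $t=b_i/a_i\ge1$ we also have $t+t^{-2/3}\ge t+t^{-1}\ge\frac34(1+t)$. Hence

$$-\frac1{m_i}\sum_{j\ne i}m_jg''_{ij}\ge(1-o(1))\,a_i^{-2/3}.\tag{15}$$

*The mass variations.* Put $\|u\|_1=\sum|u_i|$. By Cauchy–Schwarz, the first term of (13) is at least $\|u\|_1^2/4$.

Let $u_i^\circ=u_i-m_i\sum_ju_j$. Since $\sum h_iu_i=0$, we have $\sum u_iu_jg_{ij}\le\sum u_i^\circ u_j^\circ g_{ij}$. Since $h'(\phi_i)=0$, the third term of (13) is unchanged when $u$ is replaced by $u^\circ$.

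Let $w$ be the step function on $\mathbb T$ with mean zero and $w'=\sum u_i^\circ\delta_{\phi_i}$. It satisfies $\|w\|_\infty\le\frac12\|u^\circ\|_1\le\|u\|_1$. Set $K=g''+\frac43$. Integrating by parts, and using (15) and $\sum p_i=0$, we obtain

$$-Q\ge\frac14\|u\|_1^2+(1-o(1))\sum_ia_i^{-2/3}p_i^2+\mathcal B[K],\tag{16}$$

where

$$\mathcal B[K]=\int_{\mathbb T}w\,(K*w)-2\sum_ip_i\,(K*w)(\phi_i)+\sum_{i\ne j}p_ip_jK(\phi_i-\phi_j).$$

*Decomposition into scales.* We bound $\mathcal B[K]$ by nearest-neighbor terms, in the spirit of Onsager's electrostatic inequality [21]. For this we decompose $K$ into positive definite tent functions [22]. Since $K(\pi/2)=K'(\pi/2)=0$, Taylor's formula gives

$$K(\phi)=\int_0^{\pi/2}T_\ell(\phi)\,g''''(\ell)\,d\ell,\qquad T_\ell(\phi)=(\ell-|\phi|)_+,\qquad 0<|\phi|\le\frac\pi2 .$$

Each $T_\ell$ is the autocorrelation of the indicator of an arc, so it is positive definite on $\mathbb T$.

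Let $I=\{i:a_i<\ell\}$. Points outside $I$ do not contribute to the last sum in $\mathcal B[T_\ell]$. Apply positive definiteness to the measure $w\,d\phi-\sum_{i\in I}p_i\delta_{\phi_i}$. Using $T_\ell(0)=\ell$ and $\int T_\ell=\ell^2$, we find

$$\mathcal B[T_\ell]\ge-\ell\sum_{i\in I}p_i^2-2\ell^2\|u\|_1\sum_{i\notin I}|p_i|.$$

Integrate this against $g''''(\ell)>0$. By (14), as $a\to0$,

$$\int_a^{\pi/2}\ell\,g''''\,d\ell\sim\frac{20}{27}a^{-2/3},\qquad\int_0^a\ell^2g''''\,d\ell\sim\frac{40}{27}a^{1/3}.$$

Because $1-\frac{20}{27}>\frac14$ and $\frac{80}{27}<3$, inequality (16) yields, for large $N$,

$$-Q\ge\frac14\|u\|_1^2+\frac14\sum_ia_i^{-2/3}p_i^2-3\|u\|_1\sum_ia_i^{1/3}|p_i|.$$

Finally, $\sum a_i\le\pi$, so Cauchy–Schwarz gives

$$\Big(\sum_ia_i^{1/3}|p_i|\Big)^2\le\pi\,\big(\max_ia_i\big)^{1/3}\sum_ia_i^{-2/3}p_i^2 .$$

The prefactor tends to zero. Hence there is $N_0$ such that $Q$ is negative definite at every proper critical point with $N\ge N_0$.

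#### Uniqueness

Fix a cyclic order of the labelled points on $\mathbb T$. The configurations with this order, positive masses and $\sum m_i^{3/2}=1$ form, modulo rotation, a connected manifold $\mathcal M$. Write $M=\sum m_i$, so that $1\le M\le N$. Consider the flow

$$\dot\phi_i=h'(\phi_i),\qquad \dot m_i=h_i-\lambda\sqrt{m_i},\qquad\lambda=\frac1M\sum_jh_j\sqrt{m_j}.$$

It preserves the constraint, and $\dot f=\sum m_i\dot\phi_i^2+\sum\dot m_i^2$.

Every forward trajectory stays in a compact subset of $\mathcal M$. Indeed, the inequality $g_{ij}\le2g(\phi-\phi_i)+2g(\phi-\phi_j)$ gives $h\ge f/(2M)$, which is bounded below along the trajectory. As $\lambda$ is bounded, a sufficiently small mass increases, so the masses stay bounded below. A gap of length $a$ adjacent to $\phi_i$ obeys

$$\dot a=\int_{\rm gap}h''\ge m_ig'(a)-\tfrac43Ma .$$

The right side is positive for small $a$, so the gaps stay bounded below as well.

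For $N\ge N_0$, all critical points in $\mathcal M$ are nondegenerate maxima. They are therefore isolated and attracting, and every trajectory converges to one of them. Their basins are disjoint open sets covering the connected set $\mathcal M$. There is thus exactly one critical point, and it is the regular one. This proves part (b). ∎

### Finite delay and damping

For a firing order $\phi$, let $\mathcal O_\phi$ be the set of $(x,A)$ that converge under (6) to one of the waves (4) with that order. By Proposition 2(a), these waves are exponentially stable at fixed $E$, locally uniformly in $E$. Hence $\mathcal O_\phi$ is open. For $N\ge N_0$, Propositions 1 and 2(b) and Fubini's theorem show that the disjoint union $\mathcal O=\bigcup_\phi\mathcal O_\phi$ has full measure.

#### Continuity in the parameters

For $t\ge\varepsilon$, the vector $v(t)$ is the average over $[t-\varepsilon,t]$ of the right side of the first equation in (10). Substitute this expression for $v$. The result is a delay equation on continuous histories over $[-1,0]$, with polynomial right side and coefficients that stay bounded as $\varepsilon,\mu\to0$.

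A solution of either form solves the other for $t\ge\varepsilon$. The two forms therefore have the same periodic orbits, with the same stability. If the history of $x$ is $L$-Lipschitz, a solution of (10) moves by only $O(\varepsilon)$ on $[0,\varepsilon]$.

As $\varepsilon,\mu\to0$, solutions of the new form converge to those of the limiting system, together with their derivatives with respect to the initial history. The convergence is uniform on bounded sets and bounded time intervals. To see this, note that solutions and their variations are uniformly Lipschitz for positive times. Removing the delay thus changes their equations by $O(\varepsilon)$ when $t\ge\varepsilon$. The interval $[0,\varepsilon]$ contributes $O(\varepsilon)$, and Gronwall's inequality applies.

#### Drift of the amplitude

Equation (10) gives exactly

$$\dot E=2\mu\Big(x\cdot Sx-\sum_ix_i^4\Big).\tag{17}$$

Along a wave, $x_ix_j=\frac12R^2[\cos(\phi_i-\phi_j)+\cos(2\Omega t-\phi_i-\phi_j)]$. The limiting equation for $S_{ij}$ is linear, with damping $\Gamma_{ij}=3A_{ij}^2>0$. It has a unique periodic solution, which attracts exponentially. For this solution, averaging over a period gives

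$$\overline{S_{ij}x_ix_j}=\frac{\Lambda R^4}4\left[\frac{\cos^2(\phi_i-\phi_j)}{\Gamma_{ij}}+\frac{\Gamma_{ij}}{2(\Gamma_{ij}^2+4\Omega^2)}\right].$$

Here $\Gamma_{ij}=\gamma_l\Omega^2$ when $\phi_i-\phi_j\equiv\pi l/N$ modulo $\pi$. Since $\overline{x_i^4}=3R^4/8$, the bracket in (17) has average

$$\frac{NR^4}8\big[\Lambda G(\Omega)-3\big].\tag{18}$$

As a function of $E=N\Omega^2/(2H^3)$, this has exactly one positive zero $E_*$, and its slope there is negative.

#### The return map

Fix $\phi$ and a compact interval of positive values of $E$ with $E_*$ in its interior. The waves, completed by their periodic $S$, cross the section $\sum_ix_i\sin\phi_i=0$ transversally at $t=0$. On the corresponding section in the space of histories, choose smooth coordinates $(E,\zeta)$. Here $E$ is the current value of $|x|^2$, and $\zeta=0$ on the waves.

Consider the return after $n$ revolutions, with $n$ large enough that the return time exceeds $2$. This map is $C^1$ [23]. By (17) it has the form

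$$E'=E+\mu D(E,\zeta),\qquad\zeta'=Z(E,\zeta).$$

By the continuity established above, $D$ and $Z$ converge in $C^1$ to smooth limits $D_0$ and $Z_0$. We have $Z_0(E,0)=0$, and $D_0(E,0)$ is a positive multiple of (18). By exponential stability at fixed $E$, we may choose $n$ so that $\|\partial_\zeta Z_0(E,0)\|\le1/4$ throughout the interval.

Write $\partial_ED_0(E_*,0)=-2b<0$, and let $C>0$ bound $\|\partial_\zeta D\|$ near $\zeta=0$. Choose $r'>0$ small, then $r>0$ small, and finally $\varepsilon,\mu$ small. The following then hold on the box $\|\zeta\|\le r$:

- $\|Z(E,0)\|\le r/2$, $\ \|\partial_\zeta Z\|\le1/2$, and $\|\partial_EZ\|\le b/(8C)$.
- $\partial_ED\le-b$ when $|E-E_*|\le r'$.
- $D$ has the sign of $E_*-E$, and is bounded away from zero, when $|E-E_*|\ge r'/2$.

The box is invariant. Moreover, $E$ moves in steps of size $O(\mu)$ into the interval $|E-E_*|\le r'$ and never leaves it. In this smaller box, the derivative of the map satisfies

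$$|\delta E'|+4C\mu\|\delta\zeta'\|\le\Big(1-\frac{\mu b}2\Big)|\delta E|+3C\mu\|\delta\zeta\|.$$

The map is thus a contraction in the norm $|\delta E|+4C\mu\|\delta\zeta\|$. It has a unique fixed point, which attracts the whole original box.

At the fixed point, $D=0$ and $\|\zeta\|\le2\|Z(E,0)\|$. The fixed point therefore tends to $(E_*,0)$ as $\varepsilon,\mu\to0$. Its image after one revolution is also a fixed point in the box, so the orbit closes after one revolution. This proves part (i) of the Theorem.

Now let $\mathcal K\subset\mathcal O_\phi$ be compact, and choose the interval to contain the values of $E$ on $\mathcal K$ in its interior. By compactness, the limiting solutions that start in $\mathcal K$ with $|S_{ij}|\le L$ reach the interior of the box within a bounded time. For small $\varepsilon,\mu$, so do the solutions of (10) with $L$-Lipschitz history. They therefore converge to the cycle labelled by $\phi$. A compact subset of $\mathcal O$ is a finite union of such sets $\mathcal K$, which proves part (iii).

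### Training

During training, $S$ stays bounded and $A$ converges, as $\varepsilon,\mu\to0$, to the solution of the second equation in (6). The final state depends continuously on the demonstration in $C^1$, uniformly for small $\varepsilon,\mu$. Since $\mathcal O_\phi$ is open, it suffices to show that the exact demonstration ends in $\mathcal O_\phi$ in the limit.

Both during and after training, the limiting solution has the form

$$x_i=R_0\cos(\theta(t)-\phi_i),\qquad A_{ij}=a\big(t,\sin(\phi_i-\phi_j)\big),\qquad \partial_ta(t,\xi)=R_0^2\dot\theta\,\xi-a^3,$$

with $a$ odd in $\xi$. During training, $\dot\theta=\Omega_0$. Afterwards, $\sum_jA_{ij}\cos(\phi_i-\phi_j)=0$, because the summand is odd and $\pi$-periodic in the phase difference. The equation $\dot x=Ax$ then reduces to

$$\dot\theta=\sum_{l=1}^{N-1}\xi_l\,a(t,\xi_l),\qquad \xi_l=\sin(\pi l/N).$$

All the $a(t,\xi_l)$ are positive at release and remain positive. Moreover,

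$$\ddot\theta\ge\dot\theta\,\Big(\tfrac12NR_0^2-\max_la(t,\xi_l)^2\Big).$$

So $\dot\theta>0$ increases whenever $A$ is small, and $A$ cannot tend to zero. By Proposition 1, the solution converges to a circular motion. This motion lies in the demonstrated plane and has the demonstrated orientation, so it is a wave with order $\phi$. This proves part (ii) and completes the proof of the Theorem. ∎

### Fixed points and other graphs

At a fixed point of (1)–(2) with $\sigma<1$, we have $J_{ij}=c\,(s_is_j)^{1/3}$, where $c^3=\alpha(1-\sigma)/\kappa$. Every nonzero spin then satisfies

$$k|s_i|^{8/3}+c|s_i|^{4/3}=c\sum_j|s_j|^{4/3}.$$

All nonzero spins therefore have the same modulus, which is determined by their number. Hence there are at most $3^N$ fixed points.

If (6) is restricted to the bonds of a graph, Eq. (8) still holds. By LaSalle's principle, every orbit in a limit set has constant $A$, with $\dot x_ix_j-x_i\dot x_j=A_{ij}^3$ on each bond. Consider a connected component of the bonds with $A_{ij}\ne0$. Its spins are analytic and not identically zero, and differentiation shows that $\ddot x_i/x_i$ is the same for all of them. This ratio equals $-|\dot x|^2/|x|^2$, computed on the component, which is constant. These spins are therefore sinusoidal, and spins belonging to no such component are at rest.
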